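# Deterministic K-Identification for Classical–Quantum Channels: Capacity and the Limits of Simultaneous Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deterministic K-identification (DKI), a receiver decides whether the sent message lies in an arbitrary target set of size $K=2^{\kappa n}$. We determine the DKI capacity of every memoryless classical–quantum channel with finite input alphabet and finite-dimensional output, for all $\kappa$ strictly between zero and the Holevo capacity, when any test may be used for each target set. The answer is a single-letter information bottleneck formula, and a strong converse holds. We then consider simultaneous decoders, which use one measurement for all target sets. For binary inputs and the same range of $\kappa$, they attain the DKI capacity if and only if the two output states commute. For two distinct non-orthogonal pure states without an input constraint, the simultaneous capacity equals the Holevo capacity on an explicit interval of $\kappa$. At a fixed coding rate, their loss in $\kappa$ grows by an unbounded factor as the two states approach each other.

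**Keywords:** Deterministic K-Identification, Classical–Quantum Channel, Simultaneous Decoding

## 1 Introduction

An event-triggered receiver often needs only to know whether the current message belongs to its watch list. For a list with one entry this is the identification problem [1, 2]. Its best-known feature under deterministic encoding is that noise costs no rate: a discrete memoryless channel with distinct rows is as good as a noiseless one [3]. Ahlswede's K-identification [4] allows $K$ entries, and raises the question of how this advantage decays as $K$ grows.

When the channel output is a quantum state, as in optical links, a second question appears. A classical receiver can record its observation and consult the watch list later. A quantum receiver may need the list in order to choose its measurement. Decoders that do not need it are called *simultaneous* [5]. This paper answers the first question for finite classical–quantum (cq) channels, and decides for binary inputs when simultaneous decoders suffice.

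### 1.1 Previous Results

Our starting point is the work of Dabbabi, Salariseddigh, Deppe and Boche [6] on the binary symmetric channel (BSC) with Hamming weight constraint $A$. Their decoders are unions of single-message regions. A Gilbert-type packing gives them rates approaching $H(\min\{A,\frac12\})$, for $\kappa$ below a threshold that tends to zero with the packing radius. The journal version [7] gives inner and outer bounds. Related models include DKI over fading channels [8] and the computation of Boolean functions via channels [9].

Work on cq channels has concentrated on $K=1$. With randomized encoders, the simultaneous and unrestricted capacities both equal the Holevo capacity [5, 10]. With deterministic encoders and a finite alphabet there is no gap either, because an informationally complete product measurement reduces the problem to [3]. Continuous alphabets are treated in [11, 12]. A gap is known for channels with quantum inputs [13]. We know of no earlier DKI capacity result for cq channels with exponential $K$.

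Two other lines of work are close in spirit. Hayden and Penington [14] study quantum codes in which every small subspace has its own decoder. Locking [15] and post-measurement information [16] show that side information can be worth more before a measurement than after it.

### 1.2 Contributions

Throughout, $\kappa$ lies strictly between zero and the Holevo capacity.

◇ **Capacity Formula.** Theorem 1 gives the DKI capacity of every finite cq channel under an additive input constraint. Corollary 1 evaluates it for two pure states and for the BSC. The converse covers the union decoders of [6], but the achievability proof uses more general decoders.

◇ **Commutativity Criterion.** Theorem 2 shows that, for binary inputs, simultaneous decoding is strictly suboptimal whenever the output states do not commute. The bound holds for all codes and all collective measurements.

◇ **Size of the Gap.** For two pure states without an input constraint, Theorem 3 determines the simultaneous capacity for large $\kappa$. It also gives an unbounded gap in $\kappa$ for weak signals.

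◇ **Technical Novelty.** The achievability proof turns tests with $O(K)$ false positives into tests with none, using quantum logic gates of bounded depth. The simultaneous converse shows that an optimal fixed measurement would force the Belavkin–Staszewski and Umegaki relative entropies of two non-commuting states to agree. The weak-signal bound uses subharmonicity of log-likelihoods. Borrowed tools are credited where they are used.

### 1.3 Organization

Section 2 fixes the model. Section 3 states and proves the results, and Section 4 lists what remains open. Two auxiliary proofs are in the appendices.

### 1.4 Notations

Logarithms are to base 2. The letter $H$ denotes Shannon, binary or von Neumann entropy, and $D(\cdot\|\cdot)$ is relative entropy. Bold letters are sequences of length $n$, and $[\![M]\!]=\{1,\dots,M\}$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Spectral projectors are written as $\{O\ge t\}$.

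A *test* is an operator $0\le D\le 1$. It *$\epsilon$-accepts* a state $\rho$ if $\operatorname{Tr}\rho D\ge1-\epsilon$, and *$\epsilon$-rejects* it if $\operatorname{Tr}\rho D\le\epsilon$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2 System Model and Preliminaries

### 2.1 System Model

The channel maps each letter $x$ of a finite alphabet $\mathcal X$ to a state $W_x$ of a $d$-dimensional system $B$. A word $\mathbf x$ produces $W_{\mathbf x}=W_{x_1}\otimes\dots\otimes W_{x_n}$. Codewords must satisfy $n^{-1}\sum_t\phi(x_t)\le A$ for a given cost function $\phi$. Let $\mathcal P$ be the set of input distributions with mean cost at most $A$, assumed nonempty.

We assume that the $W_x$ are pairwise distinct. This loses nothing, since only a cheapest letter of each class of equivalent letters is needed. Commuting states give a classical channel.

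All auxiliary variables in single-letter expressions are classical and finite. Given all of them, $B$ is in the state $W_X$.

### 2.2 Message Transmission Capacity and the Bottleneck Function

Put
$$h(P)=\sum_xP(x)H(W_x),\qquad \chi(P)=H\Big(\sum_xP(x)W_x\Big)-h(P).$$
The transmission capacity under maximal error is $\mathbb C_{\rm TR}=\max_{P\in\mathcal P}\chi(P)$ [17]. For $X\sim P$ define
$$\Psi(P,\kappa)=\min\{I(X;UB):\ I(X;B|U)\le\kappa\}.$$
Equivalently, $G(P,\kappa)=H(P)-\Psi(P,\kappa)$ is the maximum of $H(X|U)-I(X;B|U)$ under the same constraint. This is a reparametrization of the bottleneck function of [18, 19].

**Lemma 1.** *The minimum is attained by some $U$ with at most $|\mathcal X|+2$ values. The function $\Psi$ is uniformly continuous in $(P,\kappa)$ and non-increasing in $\kappa\ge0$. Moreover $\chi(P)\le\Psi(P,\kappa)\le H(P)$, and $\Psi(P,\kappa)=\chi(P)$ when $\kappa\ge\chi(P)$.*

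*Proof.* The attainable triples $(P,\ I(X;B|U),\ H(X|U)-I(X;B|U))$ form the convex hull of the compact set $\{(p,\chi(p),H(p)-\chi(p))\}$. Compactness and Carathéodory's theorem give the first claim. It also follows that $G$ is concave and upper semicontinuous on a polyhedron, hence continuous [20, Thm. 10.2]. It does not depend on $\kappa$ once $\kappa\ge\log|\mathcal X|$, so the continuity is uniform. The other claims follow from the definition. ∎

### 2.3 DKI Coding for CQ Channels

**Definition 1 (DKI Code).** An $(n,M,K,e_1,e_2)$ DKI code consists of admissible words $\mathbf c_1,\dots,\mathbf c_M$ and a test $D_{\mathbb K}$ for each $K$-subset $\mathbb K\subseteq[\![M]\!]$. This test must $e_1$-accept $W_{\mathbf c_i}$ for all $i\in\mathbb K$ and $e_2$-reject it for all $i\notin\mathbb K$. The code is *simultaneous* if there is one finite measurement (POVM) $\{E_y\}$ such that every $D_{\mathbb K}$ is a sum of some of the $E_y$.

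**Definition 2 (Achievable Rate).** Fix $0<\kappa<\mathbb C_{\rm TR}$ and $K=\lceil2^{\kappa n}\rceil$. A rate $R>\kappa$ is achievable if there are DKI codes with $M=\lceil2^{nR}\rceil$ and $e_1,e_2\to0$. The supremum of such rates is $\mathbb C_{\rm DKI}(\kappa)$. Restricting to simultaneous codes defines $\mathbb C_{\rm sim}(\kappa)$.

A transmission code is a simultaneous DKI code, so $\mathbb C_{\rm TR}\le\mathbb C_{\rm sim}(\kappa)\le\mathbb C_{\rm DKI}(\kappa)$.

Call a sequence of codes with lengths $n\to\infty$ an *$(R,P)$-sequence* if $n^{-1}\log M\to R>\kappa$ and all words of each code have a common type $P_n\to P$. Any sequence with rates tending to $R>\kappa$ yields an $(R,P)$-sequence with $P\in\mathcal P$ and no larger errors: keep the most frequent type and pass to a subsequence.

## 3 DKI Capacity of the CQ Channel

### 3.1 Main Results

**Theorem 1.** *For every channel of Section 2.1 and $0<\kappa<\mathbb C_{\rm TR}$,*
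$$\mathbb C_{\rm DKI}(\kappa)=\max_{P\in\mathcal P}\ \min_{U:\ I(X;B|U)\le\kappa}I(X;UB).$$
*For $\kappa<R<\mathbb C_{\rm DKI}(\kappa)$, both errors can be made exponentially small in $n$. For $R>\mathbb C_{\rm DKI}(\kappa)$, every sequence of codes of rate $R$ has $\liminf(e_1+e_2)\ge1$.*

**Theorem 2.** *Let $\mathcal X=\{0,1\}$ and $0<\kappa<\mathbb C_{\rm TR}$. Then $\mathbb C_{\rm sim}(\kappa)=\mathbb C_{\rm DKI}(\kappa)$ if and only if $W_0W_1=W_1W_0$.*

For binary inputs, write $\chi(a)$ for the Holevo information of the prior $(1-a,a)$. The BSC with crossover probability $0<\varepsilon<\frac12$ has $\chi(a)=H(a+\varepsilon-2a\varepsilon)-H(\varepsilon)$.

The *binary pure-state channel* has outputs $\sqrt{1-\mu}\,|0\rangle\pm\sqrt\mu\,|1\rangle$ with $0<\mu<\frac12$. Their overlap is $\gamma=1-2\mu$, and
$$\chi(a)=H\Big(\tfrac12-\tfrac12\sqrt{1-4(1-\gamma^2)a(1-a)}\Big).$$
This channel describes binary phase-shift keying of coherent light with mean photon number $-\frac12\ln\gamma$, which is about $\mu$ for weak signals.

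**Corollary 1.** *Consider either of these two channels with Hamming weight constraint $A>0$, and put $A^*=\min\{A,\frac12\}$. For $0<a<A^*$ and $\kappa=\chi(a)$,*
$$\mathbb C_{\rm DKI}(\kappa)=H(A^*)-H(a)+\kappa .$$

The proof is in Appendix B. Since $\chi(a)<H(a)$, the BSC value $H(A^*)$ stated in [6] is not attained at any fixed $\kappa>0$. It is the limit as $\kappa\to0$.

**Theorem 3.** *Consider the binary pure-state channel without an input constraint, so that $\mathbb C_{\rm TR}=H(\mu)$, and let $0<\kappa<H(\mu)$.*

*(a) If $\kappa>\chi\big(\frac{\gamma}{1+\gamma}\big)$, then $\mathbb C_{\rm sim}(\kappa)=H(\mu)$.*

*(b) Every simultaneously achievable rate $R$ satisfies*
$$\kappa\le\mu\log\frac1{1-2^{-(R-\kappa)}}.$$

The interval in (a) is nonempty because $\gamma/(1+\gamma)<\frac12$. To see the size of the gap, fix $R=1-H(a)$ with $0<a<\frac12$ and let $\mu\to0$. By Corollary 1, unrestricted decoders support target rates up to
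$$\kappa\sim4a(1-a)\,\mu\log(1/\mu).$$
By (b), simultaneous decoders support only $\kappa=O(\mu)$. Thus $\log K$ per photon is unbounded in the first case and bounded in the second.

### 3.2 Lower Bound (Achievability Proof)

The proof has two steps.

- **Step 1:** We find a codebook in which single messages can be identified, and every small set can be tested up to a proportional number of false positives.
- **Step 2:** We combine these tests to remove the false positives.

#### Codebook Construction

We need an image-size estimate. Bounds of this kind for cq channels were proved by Cheng, Datta and Rouzé [21]. Appendix A gives a direct proof of the form used here.

**Lemma 2.** *For every $\xi>0$ there are $\theta,\eta>0$ such that the following holds for large $n$. Let $P$ be a type, let $1\le b\le K$, and let $\Pi$ be a projector of rank at most $b\,2^{n(h(P)+\theta)}$. Then at most $b\,2^{n(G(P,\kappa)+\xi)}$ words $\mathbf x$ of type $P$ satisfy $\operatorname{Tr}W_{\mathbf x}\Pi>2^{-\eta n}$.*

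Below, accepting or rejecting a message $i$ refers to the state $W_{\mathbf c_i}$.

**Lemma 3.** *Let $\kappa<R<\max_{\mathcal P}\Psi(P,\kappa)$. There are $\eta>0$ and an integer $L$ such that, for large $n$, some admissible codebook of size $M=\lceil2^{nR}\rceil$ has these properties.*

*(C1) Every message has a test that $2^{-\eta n}$-accepts it and $2^{-\eta n}$-rejects all others.*

*(C2) Every set $\mathbb B$ with $1\le|\mathbb B|\le K$ has a projector $\Pi_{\mathbb B}$ that $2^{-\eta n}$-accepts all its members, and*
$$\operatorname{cl}(\mathbb B)=\{i:\operatorname{Tr}W_{\mathbf c_i}\Pi_{\mathbb B}>2^{-\eta n}\}\quad\text{satisfies}\quad|\operatorname{cl}(\mathbb B)|\le L|\mathbb B|.$$

*Proof.* Round a maximizing distribution in favor of a cheapest letter. By Lemma 1, this gives $\xi>0$ and types $P=P_n\in\mathcal P$ with $R+3\xi\le\Psi(P,\kappa)$ for large $n$. Take $\theta,\eta$ from Lemma 2. Decreasing $\eta$ preserves that lemma, and we do so when needed. Draw $2M$ words independently and uniformly from the type class, which has size $2^{nH(P)-o(n)}$.

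The projector $\{W_{\mathbf c_i}\ge2^{-n(h(P)+\theta)}\}$ has rank at most $2^{n(h(P)+\theta)}$. By Hoeffding's inequality it $2^{-\eta n}$-accepts $i$. Let $\Pi_{\mathbb B}$ project onto the sum of the ranges of these projectors for $i\in\mathbb B$.

Condition on the words of a set $\mathbb B$ of size $b$. The other indices fall into $\operatorname{cl}(\mathbb B)$ independently, and by Lemma 2 their expected number is at most $b2^{-\xi n}$. For an integer $\ell\ge3$, the probability that $\ell b$ or more of them do so is at most
$$(e2^{-\xi n}/\ell)^{\ell b}\le2^{-\xi n\ell b}.$$
Choose $\ell$ with $\xi\ell\ge R+1$. A union bound over $b$ and the at most $(2M)^b$ sets gives (C2) w.h.p., with $L=\ell+1$.

Next choose $0<\delta<\frac12$ with $H(\delta)\le\xi$. Since $R+3\xi\le H(P)$, a given word has another within Hamming distance $\delta n$ with probability $o(1)$. Hence, w.h.p., we can keep $M$ words at mutual distance greater than $\delta n$. Property (C2) survives this deletion.

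To test for $i$, measure the observable $W_{c_{i,t}}$ at each site $t$ and add the results. Under message $j$ this is a sum of independent $[0,1]$-valued variables. Because the two words have the same type, its mean is
$$n\sum_xP(x)\operatorname{Tr}W_x^2-\frac12\sum_t\|W_{c_{i,t}}-W_{c_{j,t}}\|_2^2 .$$
The subtracted term is zero for $j=i$ and at least a fixed positive multiple of $n$ otherwise. A threshold test and Hoeffding's inequality give (C1). ∎

#### Encoding

Message $i$ is represented by the word $\mathbf c_i$ of Lemma 3.

#### Decoding

The tests above need not commute, so we combine them through the following gates. For $0<\epsilon<1$, tests $D,D_j$ and a projector $\Pi$, define the projectors
$$\operatorname{OR}_\epsilon(D_1,D_2,\dots)=\Big\{\sum_jD_j\ge\sqrt\epsilon\Big\},\qquad \operatorname{AND}_\epsilon(\Pi,D)=\{\Pi D\Pi\ge1-\sqrt\epsilon\}.$$
The first is a version of the quantum OR test of [22].

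**Lemma 4.** *Let $\rho$ be any state.*

*(a) If some $D_j$ $\epsilon$-accepts $\rho$, the OR gate $4\sqrt\epsilon$-accepts it. If $\sum_j\operatorname{Tr}\rho D_j\le\epsilon$, the OR gate $\sqrt\epsilon$-rejects it.*

*(b) We have $\operatorname{AND}_\epsilon(\Pi,D)\le\Pi$. If $D$ $\epsilon$-rejects $\rho$, the AND gate $4\sqrt\epsilon$-rejects it. If both $\Pi$ and $D$ $\epsilon$-accept $\rho$, the AND gate $5\sqrt\epsilon$-accepts it.*

*Proof.* Suppose that $Q$ is a projector, that a test $F$ $\epsilon$-accepts $\rho$, and that $QFQ\le\sqrt\epsilon$. Using $F^2\le F$ and $(1-F)^2\le1-F$,
$$\operatorname{Tr}\rho Q\le\big(\|QF\sqrt\rho\|_2+\|(1-F)\sqrt\rho\|_2\big)^2\le(\epsilon^{1/4}+\epsilon^{1/2})^2\le4\sqrt\epsilon. \tag{1}$$

For (a), apply (1) with $Q=1-\operatorname{OR}_\epsilon$ and $F=D_j$. The second claim follows from $\operatorname{OR}_\epsilon\le\sum_jD_j/\sqrt\epsilon$.

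For (b), put $Q=\operatorname{AND}_\epsilon(\Pi,D)$. Its range lies in that of $\Pi$. Rejection follows from (1) with $F=1-D$. For acceptance, note that
$$\Pi-Q\le\Pi(1-D)\Pi/\sqrt\epsilon,\qquad \|\sqrt{1-D}\,\Pi\sqrt\rho\|_2\le2\sqrt\epsilon .$$
Hence $\operatorname{Tr}\rho(1-Q)\le\epsilon+4\sqrt\epsilon$. ∎

Put $m=\lfloor2^{\eta n/2}\rfloor$. At level $k$ we construct a test $D_{\mathbb K}$ for every set of size at most $\min\{K,m^k\}$. Level 0 is given by (C1), with $D_\emptyset=0$.

Suppose that level $k$ has errors at most $\epsilon_0$, where $\epsilon_0$ is exponentially small and $\epsilon_0\ge2^{-\eta n/2}$. Set
$$\epsilon_1=9L\sqrt{\epsilon_0},\qquad\epsilon_2=4\sqrt{\epsilon_1},\qquad\epsilon_3=5(1+\log K)\sqrt{\epsilon_2}.$$
Split each set $\mathbb A$ of size at most $\min\{K,m^{k+1}\}$ into at most $m$ blocks $\mathbb B_j$ of size at most $m^k$. Define
$$F_{\mathbb A}=\operatorname{OR}_{\epsilon_1}\big(\operatorname{AND}_{\epsilon_0}(\Pi_{\mathbb B_j},D_{\mathbb B_j}):j\big),\qquad F_\emptyset=0 .$$
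Let $\mathbb H(\mathbb A)$ consist of the messages that lie in more than $2L$ of the sets $\operatorname{cl}(\mathbb B_j)$. By (C2), $|\mathbb H(\mathbb A)|\le|\mathbb A|/2$.

We correct these exceptions by an alternating chain, an idea used for membership data structures in [23]. Given $\mathbb K$, put $\mathbb A_0=\mathbb K$ and
$$\mathbb A_{r+1}=\begin{cases}\mathbb H(\mathbb A_r)\setminus\mathbb K,&r\text{ even},\\ \mathbb H(\mathbb A_r)\cap\mathbb K,&r\text{ odd}.\end{cases}$$
These sets are empty for $r>\log K$. The test at level $k+1$ is
$$D_{\mathbb K}=\operatorname{OR}_{\epsilon_3}\big(\operatorname{AND}_{\epsilon_2}(F_{\mathbb A_r},1-F_{\mathbb A_{r+1}}):\ r\text{ even},\ r\le\log K\big). \tag{2}$$

#### Error Analysis

We first show that $F_{\mathbb A}$ $\epsilon_2$-accepts every $i\in\mathbb A$ and $\epsilon_2$-rejects every $i\notin\mathbb A\cup\mathbb H(\mathbb A)$. A member is $5\sqrt{\epsilon_0}$-accepted by the AND gate of its own block, so Lemma 4(a) applies.

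Now let $i\notin\mathbb A\cup\mathbb H(\mathbb A)$. If $i\notin\operatorname{cl}(\mathbb B_j)$, gate $j$ accepts with probability at most $2^{-\eta n}$, because it is dominated by $\Pi_{\mathbb B_j}$. At most $2L$ other gates remain. Each accepts with probability at most $4\sqrt{\epsilon_0}$, because $D_{\mathbb B_j}$ rejects $i$. The total is at most $m2^{-\eta n}+8L\sqrt{\epsilon_0}\le\epsilon_1$, and Lemma 4(a) applies again.

*Type I error.* Let $i\in\mathbb K$, and let $r$ be the largest even index with $i\in\mathbb A_r$. Then $F_{\mathbb A_r}$ accepts $i$. Also $i\notin\mathbb A_{r+1}$, and $i\notin\mathbb H(\mathbb A_{r+1})$ by maximality of $r$. So $F_{\mathbb A_{r+1}}$ rejects $i$, and term $r$ of (2) $5\sqrt{\epsilon_2}$-accepts it.

*Type II error.* Let $i\notin\mathbb K$ and let $r$ be even. If $i\in\mathbb A_{r+1}$, then $1-F_{\mathbb A_{r+1}}$ rejects $i$. Otherwise $i\notin\mathbb A_r\cup\mathbb H(\mathbb A_r)$, so $F_{\mathbb A_r}$ rejects it. In both cases term $r$ accepts with probability at most $4\sqrt{\epsilon_2}$. The sum over $r$ is at most $\epsilon_3$.

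By Lemma 4(a), level $k+1$ has errors at most $4\sqrt{\epsilon_3}=O(\sqrt n\,\epsilon_0^{1/16})$. After $\lceil2\kappa/\eta\rceil+1$ levels we have $m^k\ge K$ for large $n$. This number of levels does not depend on $n$, so the final errors are exponentially small. This proves the direct part of Theorem 1.

### 3.3 Upper Bound (Converse Proof)

We begin with typicality estimates. Consider a codebook of constant type $P_n$, and let $J$ be a uniform message. Pass $\mathbf c_J$ through a memoryless classical channel $V$ with bounded output alphabet, obtaining $\mathbf U$. Single-letter quantities refer to $P_n$ and $V$, and $p(\cdot|\cdot)$ denotes conditional probabilities in the block experiment.

Put $h=h(P_n)$ and $\bar W_u=\mathbb E[W_X|U=u]$. For fixed $\xi>0$ define
$$\Pi_{\mathbf u}=\Big\{\bigotimes_t\bar W_{u_t}\ge2^{-n(H(B|U)+\xi)}\Big\},\qquad\Lambda_i=\{W_{\mathbf c_i}\le2^{-n(h-\xi)}\}.$$

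**Lemma 5.** *We have $\operatorname{Tr}\Pi_{\mathbf u}\le2^{n(H(B|U)+\xi)}$. Both $\mathbb E\operatorname{Tr}W_{\mathbf c_J}\Pi_{\mathbf U}$ and $\mathbb E\operatorname{Tr}W_{\mathbf c_J}\Lambda_J$ tend to one. Moreover, w.h.p.,*
$$p(J|\mathbf U)\le2^{n(I(X;U)+2\xi)}/M. \tag{3}$$

*Proof.* The rank bound is immediate. Given $J$, measure site $t$ in an eigenbasis of $\bar W_{U_t}$ and record minus the logarithm of the eigenvalue. These variables are independent and their sum has mean $nH(B|U)$. Its variance is $O(n)$, since $\sum_kq_k\log^2q_k$ is bounded over distributions on a set of bounded size. Chebyshev's inequality gives the claim for $\Pi_{\mathbf U}$, and likewise for $\Lambda_J$.

In the same way, $V^n(\mathbf U|\mathbf c_J)\le2^{n(I(X;U)+\xi)}P_U^n(\mathbf U)$ w.h.p. The event $p(\mathbf U)<2^{-\xi n}P_U^n(\mathbf U)$ has probability at most $2^{-\xi n}$. Bayes' rule gives (3). ∎

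For a product $C=Q_1\cdots Q_r$ of projectors, the triangle inequality gives
$$\|(1-C)\sqrt\rho\|_2\le\sum_k\sqrt{\operatorname{Tr}\rho(1-Q_k)},\qquad\|\rho-C\rho C^\dagger\|_1\le2\|(1-C)\sqrt\rho\|_2. \tag{4}$$

**Lemma 6.** *An $(R,P)$-sequence with $\limsup(e_1+e_2)<1$ has $R\le\Psi(P,\kappa)$.*

*Proof.* We apply soft covering, as in [10], to the posterior distribution of the message. Suppose $R>\Psi(P,\kappa)$. By Lemma 1 there is $0<\xi<\kappa/3$ with $M\ge2^{n(\Psi(P_n,\kappa-3\xi)+6\xi)}$ for large $n$. Let $U$ attain $\Psi(P_n,\kappa-3\xi)$, and put
$$N=\lceil2^{n(I(X;B|U)+3\xi)}\rceil\le K.$$
Given $\mathbf U$, draw $J_1,\dots,J_N$ from $p(\cdot|\mathbf U)$, independently of each other and of $J$.

The operators $\tau_i=\Pi_{\mathbf U}\Lambda_iW_{\mathbf c_i}\Lambda_i\Pi_{\mathbf U}$ are supported in the range of $\Pi_{\mathbf U}$ and satisfy $\operatorname{Tr}\tau_i^2\le2^{-n(h-\xi)}$. By Cauchy–Schwarz and independence,
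$$\mathbb E\Big\|\frac1N\sum_k\tau_{J_k}-\mathbb E[\tau_J|\mathbf U]\Big\|_1\le\Big(\frac{2^{n(H(B|U)-h+2\xi)}}N\Big)^{1/2}\le2^{-\xi n/2}.$$
Lemma 5 and (4) then imply
$$\mathbb E\Big\|\frac1N\sum_kW_{\mathbf c_{J_k}}-\mathbb E[W_{\mathbf c_J}|\mathbf U]\Big\|_1\to0. \tag{5}$$

Complete $\{J_1,\dots,J_N\}$ to a $K$-set $\mathbb K$, using the remaining messages of smallest posterior probability. By (3),
$$\Pr(J\in\mathbb K)\le o(1)+\frac{N2^{n(I(X;U)+2\xi)}}M+\frac K{M-K}\to0 .$$
The test $D_{\mathbb K}$ accepts the first state in (5) with probability at least $1-e_1$. It accepts the second with mean probability at most $e_2+o(1)$. Hence $e_1+e_2\ge1-o(1)$, a contradiction. ∎

Together with the reduction to $(R,P)$-sequences, this completes the proof of Theorem 1.

### 3.4 Upper Bounds for Simultaneous Decoders

Let $Y$ be the outcome of the common POVM, so that $p(y|i)=\operatorname{Tr}E_yW_{\mathbf c_i}$. We give the receiver side information after $Y$ has been recorded.

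#### Decoding With Late Side Information

The next lemma uses only the classical kernel $p(y|i)$ and the error bounds.

**Lemma 7.** *Consider a simultaneous code with $M\ge2K$. Let $\Omega-J-Y$ be a Markov chain and let $0<\zeta<1$. Then*
$$\Pr\Big(p(J|\Omega,Y)\le\frac\zeta2\ \text{ and }\ p(Y|J)\le\frac{\zeta K}2\,p(Y|\Omega)\Big)\le2e_1+e_2+2\sqrt\zeta+\frac4K .$$

*Proof.* Every set of at most $K$ messages is an intersection of two $K$-sets. It therefore has a decision region with errors at most $2e_1$ and $e_2$.

Condition on $\Omega$. Write $p_i$ and $p(y)$ for the conditional laws of $J$ and $Y$, and ignore messages with $p_i=0$. Call $(i,y)$ *light* if it satisfies both inequalities in the statement. Form a set $\mathbb S$ by including each $i$ independently with probability $q_i=\min\{1,Kp_i\}/2$. Put
$$f_1(y)=\sum_{i\in\mathbb S:\ (i,y)\text{ light}}\frac{p_ip(y|i)}{q_i},\qquad f_0(y)=\sum_{i\notin\mathbb S:\ (i,y)\text{ light}}\frac{p_ip(y|i)}{1-q_i}.$$
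Both sums have the same mean $\bar f(y)\le p(y)$, and $\sum_y\bar f(y)$ is the probability to be bounded. Each summand is at most $\zeta p(y)$, so both variances are at most $\zeta p(y)^2$. Thus
$$\mathbb E\sum_y\min\{f_0(y),f_1(y)\}\ge\sum_y\bar f(y)-2\sqrt\zeta .$$

If $|\mathbb S|\le K$, bound the minimum by $f_0$ inside the decision region of $\mathbb S$ and by $f_1$ outside it. The sum over $y$ is then at most
$$2e_1\sum_{i\in\mathbb S}\frac{p_i}{q_i}+e_2\sum_{i\notin\mathbb S}\frac{p_i}{1-q_i},$$
whose mean is $2e_1+e_2$. In all cases $\sum_yf_0(y)\le2$, and Chebyshev's inequality gives $\Pr(|\mathbb S|>K)\le2/K$. Combining these bounds proves the lemma. ∎

We next extract a list of messages which the side information can tell apart, although their quantum states overlap strongly.

**Lemma 8.** *Consider a simultaneous $(R,P)$-sequence with vanishing errors. Generate $(\mathbf U,\mathbf Z)$ from $\mathbf c_J$ by a fixed memoryless channel $V(u,z|x)$, with $I(X;B|UZ)<\kappa$ under $P$. Let $Q_{i,\mathbf u}$ be projectors with $\mathbb E\operatorname{Tr}W_{\mathbf c_J}Q_{J,\mathbf U}\to1$. For every $\xi>0$ and large $n$, there are a word $\mathbf u$, a set $\mathbb L$ of messages and sets $\mathbb D_i$ of $z$-words such that:*

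*(a) $V^n(\mathbb D_i|\mathbf c_i,\mathbf u)\ge\frac12$ for $i\in\mathbb L$, and no word lies in more than 200 of the $\mathbb D_i$;*

*(b) $\big\|\sum_{i\in\mathbb L}Q_{i,\mathbf u}\big\|\ge2^{n(R-I(X;UB)-5\xi)}$.*

*Proof.* We may take $\xi$ so small that $I(X;B|UZ)+4\xi<\kappa$. If a state $\rho$ is measured and $C$ is any operator, then
$$\Pr\big(\operatorname{Tr}E_Y\rho>4\operatorname{Tr}E_YC\rho C^\dagger\big)\le4\|(1-C)\sqrt\rho\|_2^2. \tag{6}$$
Indeed, on this event the triangle inequality gives $\operatorname{Tr}E_y\rho\le4\|\sqrt{E_y}(1-C)\sqrt\rho\|_2^2$, and we sum over $y$.

Apply Lemma 5 to the pair $(U,Z)$, and use (4) and (6) with $C=\Pi_{\mathbf{UZ}}\Lambda_J$. Then, w.h.p.,
$$p(Y|J)\le4\cdot2^{-n(h-\xi)}\operatorname{Tr}E_Y\Pi_{\mathbf{UZ}}.$$
By Markov's inequality, $\operatorname{Tr}E_Y\Pi_{\mathbf{UZ}}\le2^{\xi n}p(Y|\mathbf U,\mathbf Z)\operatorname{Tr}\Pi_{\mathbf{UZ}}$ w.h.p. Hence $p(Y|J)/p(Y|\mathbf U,\mathbf Z)=o(K)$ w.h.p. Lemma 7 with $\zeta=1/100$ now gives
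$$\Pr\big(p(J|\mathbf U,\mathbf Z,Y)\le1/200\big)\le\tfrac15+o(1).$$

For each $(\mathbf u,y)$ put $\mathbb D_i=\{\mathbf z:p(i|\mathbf u,\mathbf z,y)>1/200\}$. Let $\mathbb L(\mathbf u,y)$ consist of the $i$ with $p(i|\mathbf u)>0$ and $V^n(\mathbb D_i|\mathbf c_i,\mathbf u)\ge\frac12$. These lists satisfy (a). Given $(J,\mathbf U,Y)$, the word $\mathbf Z$ has law $V^n(\cdot|\mathbf c_J,\mathbf U)$. Therefore $\Pr(J\notin\mathbb L(\mathbf U,Y))\le\frac25+o(1)$.

Use (6) again, now with $C=\Pi_{\mathbf U}Q_{J,\mathbf U}\Lambda_J$. With probability at least $\frac12$, we have $J\in\mathbb L(\mathbf U,Y)$, the bound (3), and
$$p(Y|J)\le4\cdot2^{-n(h-\xi)}\operatorname{Tr}E_Y\Pi_{\mathbf U}Q_{J,\mathbf U}\Pi_{\mathbf U}.$$
Summing $p(i|\mathbf u)p(y|i)$ over this event yields
$$\frac12\le\frac4M\,2^{n(I(X;U)-h+3\xi)+o(n)}\ \mathbb E\sum_y\operatorname{Tr}\Big[\Pi_{\mathbf U}E_y\Pi_{\mathbf U}\sum_{i\in\mathbb L(\mathbf U,y)}Q_{i,\mathbf U}\Big].$$
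Since $\sum_y\operatorname{Tr}\Pi_{\mathbf u}E_y\Pi_{\mathbf u}\le2^{n(H(B|U)+\xi)+o(n)}$, some $(\mathbf u,y)$ satisfies (b). ∎

#### Proof of Theorem 2

If the states commute, measure every site in a common eigenbasis. Accept an outcome when the corresponding diagonal entry of $D_{\mathbb K}$ is at least $\frac12$. This makes any code simultaneous and at most doubles its errors.

For the other direction we use the Belavkin–Staszewski divergence
$$\hat D(\rho\|\sigma)=\operatorname{Tr}\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2}),\qquad f(x)=x\log x.$$
It equals relative entropy on commuting pairs and does not increase under channels. It is continuous where $\sigma$ is invertible. For invertible $\sigma$, Hiai and Mosonyi [24, Sec. 4.1], building on Matsumoto [25], proved
$$\rho\sigma\ne\sigma\rho\quad\Longrightarrow\quad\hat D(\rho\|\sigma)>D(\rho\|\sigma). \tag{7}$$

Assume that $W_0,W_1$ do not commute, and restrict $B$ to the support of $W_0+W_1$. Suppose that $\mathbb C_{\rm sim}(\kappa)=\mathbb C_{\rm DKI}(\kappa)=R$.

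**Step 1: An optimal auxiliary variable.** A diagonal argument gives a simultaneous $(R,P)$-sequence with vanishing errors. By Lemma 6 and Theorem 1, $R=\Psi(P,\kappa)$. Since $R>\kappa$, Lemma 1 forces $\chi(P)>\kappa$. Let $U^*$ attain $\Psi(P,\kappa)$, with all its values having positive probability.

Some value $u_0$ leaves both inputs possible. Otherwise $\Psi(P,\kappa)=H(P)$. But revealing $X$ except with a small erasure probability is feasible, and gives a smaller value because $\chi(P)<H(P)$ for non-orthogonal states.

Some value $u_1$ has a posterior different from that of $u_0$, because $\chi(P)>\kappa$. Put $\sigma_j=\mathbb E[W_X|U^*=u_j]$ and $\pi=\Pr(U^*=u_1)$. Then $\sigma_0$ is invertible and does not commute with $\sigma_1$.

**Step 2: Withholding a little information.** Fix a small $\lambda>0$. Obtain $U$ from $U^*$ by changing $u_1$ to $u_0$ with probability $\lambda$. Independently, let $Z'$ equal $X$ with probability $\lambda^2$ and an erasure otherwise. Put $Z=(U^*,Z')$, and let $V$ be the resulting channel from $X$ to $(U,Z)$. Then
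$$I(X;B|UZ)=(1-\lambda^2)I(X;B|U^*)<\kappa .$$
Also $\beta:=I(X;Z|U)\le H(U^*|U)+\lambda^2$ tends to zero with $\lambda$.

**Step 3: Tomographic tests.** Fix a finite informationally complete POVM $\{F_w\}$ on $B$. Choose Hermitian operators $\Theta_w$ with $\sum_w\operatorname{Tr}(\rho F_w)\Theta_w=\rho$ for all $\rho$. Call a sequence $(O_t)$ of operators *$\alpha$-matched* to $(\mathbf x,\mathbf u)$ if
$$\Big\|\sum_{t:\ x_t=x,\ u_t=u}(O_t-W_x)\Big\|_2\le\alpha n\quad\text{for all }x,u .$$

Measure an arbitrary $n$-site state with this POVM, one site at a time. Let $w_t$ be the outcomes, and let $\varphi_t$ be the state of site $t$ given $w_1,\dots,w_{t-1}$. The operators $\Theta_{w_t}-\varphi_t$ are bounded martingale differences. For any fixed set $\mathcal T$ of sites, Azuma's inequality applied entrywise gives
$$\Pr\Big(\Big\|\sum_{t\in\mathcal T}(\Theta_{w_t}-\varphi_t)\Big\|_2>\alpha n\Big)\le c'2^{-c\alpha^2n}, \tag{8}$$
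where $c,c'>0$ depend only on the $\Theta_w$. Define $\alpha$ by $c\alpha^2=\beta+\lambda$. It tends to zero with $\lambda$.

Let $T_{i,\mathbf u}$ be the test that $(\Theta_{w_t})$ is $\alpha$-matched to $(\mathbf c_i,\mathbf u)$. By (8), it accepts $W_{\mathbf c_i}$ w.h.p. Put $Q_{i,\mathbf u}=\{T_{i,\mathbf u}\ge\frac12\}$ if the joint type of $(\mathbf c_i,\mathbf u)$ is within $n^{-1/3}$ of $P_n(x)V(u|x)$ in each entry. Put $Q_{i,\mathbf u}=0$ otherwise.

These projectors satisfy the hypothesis of Lemma 8, and $Q_{i,\mathbf u}\le2T_{i,\mathbf u}$. Take $\mathbf u$ and $\mathbb L$ from that lemma, and delete from $\mathbb L$ all $i$ with $Q_{i,\mathbf u}=0$.

**Step 4: Counting the list.** Let $\mathbf s$ be any word over a fixed finite alphabet. Fix a joint type of $(X,U,S)$, and generate $Z$ from $(X,U)$ by $V(z|x,u)$. We claim that
$$\#\{i\in\mathbb L:(\mathbf c_i,\mathbf u,\mathbf s)\text{ has this type}\}\le2^{nI(X;Z|US)+O(\sqrt n)}. \tag{9}$$
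Let $q(z|u,s)$ be the induced conditional law. Under $V^n(\cdot|\mathbf c_i,\mathbf u)$, the log-likelihood ratio against $q^n(\cdot|\mathbf u,\mathbf s)$ has mean $nI(X;Z|US)$ and variance $O(n)$. Lemma 8(a) and Chebyshev's inequality give
$$q^n(\mathbb D_i|\mathbf u,\mathbf s)\ge2^{-nI(X;Z|US)-O(\sqrt n)}.$$
These probabilities sum to at most 200, which proves (9). Taking $\mathbf s$ constant and summing over types gives $|\mathbb L|\le2^{n\beta+o(n)}$.

Now run the tomographic measurement on a top eigenvector of $\sum_{i\in\mathbb L}Q_{i,\mathbf u}$. The norm of this sum is at most twice the expected number of $i\in\mathbb L$ for which $(\Theta_{w_t})$ is $\alpha$-matched to $(\mathbf c_i,\mathbf u)$.

Let $\mathcal S$ be a finite $\alpha$-net of the states of $B$ in Hilbert–Schmidt norm, and let $s_t\in\mathcal S$ be nearest to $\varphi_t$. If $(\Theta_{w_t})$ is $\alpha$-matched to $(\mathbf c_i,\mathbf u)$, then $\mathbf s$ is $3\alpha$-matched, unless one of boundedly many events (8) occurs. The expected number of $i$ affected by these events is $O(|\mathbb L|2^{-c\alpha^2n})=o(1)$.

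Combine this with (9) and Lemma 8(b). Let $n\to\infty$ and then $\xi\to0$, using compactness of the set of joint laws. We obtain
$$R-I(X;UB)\le\max I(X;Z|US). \tag{10}$$
Here $(X,U,Z)$ has the law from Step 2. The maximum is over $\mathcal S$-valued $S$ such that $S-(X,U)-Z$ is a Markov chain and
$$\big\|\mathbb E[(S-W_x)\mathbf 1\{X=x,U=u\}]\big\|_2\le3\alpha\quad\text{for all }x,u. \tag{11}$$
This set is nonempty, since $S$ may be the net point nearest to $W_X$.

**Step 5: The contradiction.** Let $S$ attain the maximum. Since $R=I(X;U^*B)$, the Markov chains give
$$R-I(X;UB)=I(X;U^*|U)-I(B;U^*|U),$$
$$I(X;Z|US)\le I(X;U^*|U)-I(S;U^*|U)+\lambda^2 .$$
So (10) implies $I(S;U^*|U)\le I(B;U^*|U)+\lambda^2$.

Only the value $U=u_0$ contributes to these two conditional informations. Mutual information is at most the mean divergence from any fixed reference state. Taking $\sigma_0$ as the reference,
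$$I(B;U^*|U)\le\lambda\pi D(\sigma_1\|\sigma_0).$$
Let $\nu_1$ be the law of $S$ given $(U,U^*)=(u_0,u_1)$, and let $\nu_0$ be its law given $U=u_0$. Let $\bar\nu_1,\bar\nu_0$ be the corresponding mean states. The map $\nu\mapsto\bar\nu$ is a channel, so
$$I(S;U^*|U)\ge\lambda\pi D(\nu_1\|\nu_0)\ge\lambda\pi\hat D(\bar\nu_1\|\bar\nu_0).$$

Finally let $\lambda\to0$. For both inputs $x$, the probability $\Pr(X=x,U=u_0)$ stays bounded away from zero. Hence (11) gives $\mathbb E[S|X=x,U=u_0]\to W_x$. The Markov chain $S-(X,U)-U^*$ then gives $\bar\nu_j\to\sigma_j$. Dividing by $\lambda\pi$, we obtain $\hat D(\sigma_1\|\sigma_0)\le D(\sigma_1\|\sigma_0)$, which contradicts (7). ∎

#### Proof of Theorem 3

*(a)* Take a simultaneous $(R,P)$-sequence with vanishing errors. Let $U$ be constant, and let $Z$ be the output of a BSC $V$ with crossover probability $\gamma/(1+\gamma)$. The quantity $I(X;B|Z)=H(B|Z)$ is concave and symmetric in the prior. It is therefore at most its value $\chi(\gamma/(1+\gamma))<\kappa$ at the uniform prior.

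Apply Lemma 8 with the rank-one projectors $Q_i=W_{\mathbf c_i}$. Let $d_{ij}$ be the Hamming distance between $\mathbf c_i$ and $\mathbf c_j$. Since $V^n(\mathbf z|\mathbf c_i)\ge\gamma^{d_{ij}}V^n(\mathbf z|\mathbf c_j)$, part (a) of that lemma gives
$$\sum_{j\in\mathbb L}\gamma^{d_{ij}}\le2\sum_{j\in\mathbb L}V^n(\mathbb D_j|\mathbf c_i)\le400 .$$
The Gram matrix of the list has entries $\gamma^{d_{ij}}$, so $\|\sum_{i\in\mathbb L}Q_i\|\le400$. Lemma 8(b) now forces $R\le\chi(P)\le H(\mu)$. Transmission codes give the reverse inequality for the capacity.

*(b)* Write the codewords in $\{\pm1\}^n$. For a set $\mathcal T$ of sites, let $|\mathcal T\rangle$ be the basis vector with ones exactly on $\mathcal T$. For $\mathbf z\in\mathbb C^n$ put
$$\psi_k(\mathbf z)=\binom nk^{-1/2}\sum_{|\mathcal T|=k}\ \prod_{t\in\mathcal T}z_t\ |\mathcal T\rangle .$$
The output vector of message $i$ is $\sum_k\sqrt{w_k}\,\psi_k(\mathbf c_i)$, where $(w_k)$ is the binomial law with parameters $n,\mu$.

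Fix $\xi>0$. Truncate this sum at $k_0=\lfloor(\mu+\xi)n\rfloor$ and normalize. The errors change by $o(1)$, so Lemma 7 applies to the truncated states. For them, Cauchy–Schwarz gives
$$p(y|i)\le f_y(\mathbf c_i),\qquad f_y(\mathbf z):=\sum_{k\le k_0}\|\sqrt{E_y}\,\psi_k(\mathbf z)\|^2 .$$

Choose $v>0$ with $\log(1+1/v)<R-\kappa$. Let $\Omega=\mathbf c_J+\mathbf g$, where $\mathbf g$ is independent of $(J,Y)$ and has independent circular complex Gaussian entries of variance $v$. Against a centered Gaussian reference of variance $1+v$, the log-likelihood ratio has mean $n\log(1+1/v)$ and variance $O(n)$. The proof of (3) therefore gives $p(J|\Omega)\le1/K$ w.h.p.

On this event, Bayes' rule shows that the second inequality in Lemma 7 implies the first. Hence $p(Y|J)/p(Y|\Omega)>\zeta K/2$ with probability at least $1-2\sqrt\zeta-o(1)$. The negative part of the logarithm of this ratio has bounded mean. As $\zeta$ is arbitrary,
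$$I(J;Y|\Omega)\ge n\kappa-o(n). \tag{12}$$

Each $f_y$ is a sum of squared moduli of polynomials, so $\log f_y$ is subharmonic on every complex line. The law of $\mathbf g$ is invariant under multiplication by a phase. The sub-mean-value inequality thus gives
$$\mathbb E\log f_y(\mathbf c_i+\mathbf g)\ge\log f_y(\mathbf c_i).$$
Put $f=\sum_yf_y$, and use $f_y(\Omega)/f(\Omega)$ as a reference law for $Y$ given $\Omega$. Since $\mathbf g$ is independent of $(J,Y)$,
$$I(J;Y|\Omega)\le\mathbb E\log\frac{f_Y(\mathbf c_J)f(\Omega)}{f_Y(\Omega)}\le\log\mathbb Ef(\Omega)\le\log\sum_{k\le k_0}(1+v)^k .$$
Together with (12), this gives $\kappa\le(\mu+\xi)\log(1+v)$. Let $\xi\downarrow0$ and $v\downarrow(2^{R-\kappa}-1)^{-1}$. ∎

## 4 Summary and Future Directions

For target rates strictly between zero and the Holevo capacity, the DKI capacity of a finite cq channel is an information bottleneck function. The strong converse shows that its optimistic and pessimistic versions agree. For binary inputs, the capacity can be reached by measuring before the target set is known exactly when the channel is classical.

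The following problems are not settled here.

- **Simultaneous Capacity:** For non-commuting states, we have determined $\mathbb C_{\rm sim}$ only in the setting of Theorem 3(a). For larger alphabets, a criterion for equality must allow for letters that an optimal code never uses.
- **Union Decoders:** For the decoders of [6], Theorem 1 provides only an upper bound.
- **Reliability Function:** The exponent obtained in Section 3.2 is positive, but it is not optimized.
- **Explicit Constructions:** Our codebooks are random, and we do not give efficient implementations of the tests.

## Appendix A: Upper Bound on the Number of Words Accepted by a Projector

We prove Lemma 2. The first step is the quantum blowing-up method [26], implemented with a polynomial of the kind used in [27]. The second is the standard single-letterization [19].

**Blowing up.** Fix $0<\theta<\frac12$ and $0<\varrho\le\theta/2$. Put $k=\lfloor\varrho n\rfloor$ and $r=\lfloor\theta n/2\rfloor$. With $T_r$ the Chebyshev polynomial, define
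$$q(z)=\prod_{j=1}^k\Big(1-\frac zj\Big)\cdot\frac{T_r\big(\frac{n+k-2z}{n-k}\big)}{T_r\big(\frac{n+k}{n-k}\big)} .$$
This polynomial has degree at most $\theta n$, equals 1 at zero, and vanishes at $1,\dots,k$.

For integers $k<z\le n$, the product has modulus $\binom{z-1}k\le2^{nH(\varrho)}$. The numerator has modulus at most 1, and the denominator is at least $\frac12e^{2r\sqrt{k/n}}$. Since $H(\varrho)=o(\sqrt\varrho)$, a small $\varrho$ gives $\eta>0$ such that $|q(z)|\le2^{-2\eta n}$ on $\{1,\dots,n\}$ for large $n$.

Let $\mathcal V$ be spanned by the images of the range of $\Pi$ under operators acting on at most $\theta n$ sites. Then
$$\dim\mathcal V\le b\,2^{n(h(P)+\theta+H(\theta)+2\theta\log d)}.$$
Let $\mathcal A$ be the set of words counted in the lemma, and assume it is nonempty. For $\mathbf x\in\mathcal A$, take a product purification $\omega=\bigotimes_t\omega_t$ of $W_{\mathbf x}$. The operator $\Gamma=\sum_t(1-|\omega_t\rangle\langle\omega_t|)$ has spectrum in $\{0,\dots,n\}$, and its kernel is spanned by $\omega$. Hence
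$$\|q(\Gamma)(\Pi\otimes1)\omega-(\operatorname{Tr}W_{\mathbf x}\Pi)\,\omega\|\le2^{-2\eta n}.$$
Each term of $q(\Gamma)$ acts on at most $\theta n$ sites and their purifying systems. The first vector above therefore lies in $\mathcal V$ tensored with the purifying space. Dividing by $\operatorname{Tr}W_{\mathbf x}\Pi>2^{-\eta n}$ shows that $W_{\mathbf x}$ has weight at most $2^{-2\eta n}$ outside $\mathcal V$.

**Single-letterization.** Let $X^n$ be uniform on $\mathcal A$. Pinching with respect to $\mathcal V$ cannot decrease entropy, so
$$H(B^n)\le1+\log\dim\mathcal V+2^{-2\eta n}n\log d.$$
For large $n$ it follows that $I(X^n;B^n)\le\log b+n\theta'$, where $\theta'=2\theta+H(\theta)+2\theta\log d$.

Let $T$ be an independent uniform site, and put $X=X_T$ and $U=(T,X^{T-1})$. Then $X\sim P$ and $\log|\mathcal A|=nH(X|U)$. Data processing gives $H(B_t|B^{t-1})\ge H(B_t|X^{t-1})$. Therefore
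$$nI(X;B|U)\le I(X^n;B^n)\le\log b+n\theta'\le n(\kappa+2\theta').$$
By the definition of $G$,
$$\log|\mathcal A|\le\log b+n\theta'+nG(P,\kappa+2\theta').$$
By uniform continuity, a sufficiently small $\theta$ makes this at most $\log b+n(G(P,\kappa)+\xi)$. ∎

## Appendix B: Evaluation for the Two Binary Channels

We prove Corollary 1. For both channels, $\chi(a)=\chi(1-a)$ and $\chi$ is strictly increasing on $[0,\frac12]$. We first check that $\chi(a)$ is a convex function of $H(a)$ on this interval. For the BSC, this is Mrs. Gerber's lemma [28].

For pure states, put $\vartheta(t)=H(\frac12-\frac12\sqrt{1-t})$ and $t=4a(1-a)$. Then $H(a)=\vartheta(t)$ and $\chi(a)=\vartheta(ct)$, where $c=1-\gamma^2<1$. Up to a positive constant, $\vartheta'(t)$ equals
$$\int_0^1\frac{dw}{1-w^2+tw^2}=\frac12\int_{\mathbb R}\frac{dr}{(1+e^{-r})^{1/2}(1+te^r)} .$$
The last integrand is jointly log-concave in $(\ln t,r)$. Marginals of log-concave functions are log-concave [29], so $\ln\vartheta'(t)$ is concave in $\ln t$. Hence the slope $d\chi/dH=c\vartheta'(ct)/\vartheta'(t)$ is non-decreasing, which proves convexity.

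Let $\kappa=\chi(a)$. A feasible $U$ has $I(X;B|U)=\chi(a')$ for some $0\le a'\le a$. Jensen's inequality gives $H(X|U)\le H(a')$. The function $H-\chi=H(X|B)$ is concave and symmetric in the prior, hence non-decreasing on $[0,\frac12]$. Thus $G(P,\kappa)\le H(a)-\kappa$.

If $a\le P(1)\le1-a$, equality holds for a variable $U$ with posteriors $a$ and $1-a$. In that case $\Psi(P,\kappa)=H(P)-H(a)+\kappa$. For all other $P$, we have $\Psi(P,\kappa)=\chi(P)<\kappa$. Maximizing over $P(1)\le A$ proves the corollary. ∎
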